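# Regret-Minimizing Persuasion with Many Independent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian persuasion of a Receiver who adopts or rejects a product with $k$ independent attributes. Sender knows the prior and knows that Receiver's utility is monotone in each attribute, but she does not know the utility itself. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that she can guarantee regret at most $1-2^{-k}$. We ask whether this dependence on $k$ is real, and what further knowledge reduces it.

In the worst case over product priors there are three regimes as $k\to\infty$. If the utility is known to be additive across attributes, the minimax regret is $1-(1+o(1))\frac{\ln\ln k}{\ln k}$. Sender attains this rate by disclosing the weak attributes and hiding the rest among a random number of decoys. If the attributes are known to be substitutes, or known to be complements, the regret is $1-k^{-\Theta(1)}$. With monotonicity alone it is $1-e^{-\Theta(k)}$. The exponential dependence is unavoidable already for uniform binary attributes, although the base can be improved from $2$ to $e^{1/e}$.

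## 1 Introduction

**Persuasion with an unknown utility.** In Bayesian persuasion [11], Sender commits to a way of disclosing information in order to influence Receiver's action. Babichenko, Talgam-Cohen, Xu and Zabarnyi [1] consider a Sender who wants Receiver to adopt a product but does not know his utility. Her *regret* is the worst-case loss in adoption probability relative to a Sender who knows the utility. They prove that a complete ranking of the states suffices for regret at most $1/e$, however many states there are.

**Many attributes.** A product with several attributes has no evident ranking. A seller may know that every buyer prefers higher quality in each attribute, without knowing which attributes matter to him or how they interact. For two correlated attributes, the regret can already be arbitrarily close to the trivial value $1$. For $k$ independent attributes, it is at most $1-2^{-k}$ [1].

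The authors of [1] treat $k$ as a constant and give no lower bound that grows with it. Their results are therefore consistent with independence alone keeping the regret away from $1$. We let $k$ grow and ask:

*(a) Does the number of independent attributes limit robust persuasion? (b) How much does it help to know how the attributes interact? (c) What should Sender disclose when she does not know which attributes matter?*

### 1.1 Our Results

**Settings of interest.** We consider four classes of monotone utilities: additive, supermodular (complements), submodular (substitutes), and unrestricted. The *margin* of a class is one minus its minimax regret under the worst product prior on $k$ attributes. We prove the following bounds as $k\to\infty$.

| Monotone utilities | The margin is at least | The margin is at most |
|---|---|---|
| Additive | $(1-o(1))\frac{\ln\ln k}{\ln k}$ | $(1+o(1))\frac{\ln\ln k}{\ln k}$ |
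| Supermodular | $\frac1{2k}$ | $O(k^{-1/5}\ln k)$ |
| Submodular | $\frac1{72k^2}$ | $O(k^{-1/5})$ |
| Unrestricted | $\frac{1}{3k}e^{-k/e}$ | $O(e^{-k/10^5})$ |

The first row is asymptotically exact. The other rows determine the type of decay, but not the exponent. All the hard instances use i.i.d. binary attributes.

**The role of interactions.** The answer to (a) is yes, even for additive utilities. For (b), each step from additive utilities, to interactions of one sign, to arbitrary interactions changes the order of decay. In particular, an exponentially small margin needs substitutes and complements together.

**A scheme for additive utilities.** Our answer to (c) is an explicit scheme. Sender discloses the weakest attributes. She then presents a list of candidate profiles for the remaining ones. One profile is true, and the others are random decoys. The length of the list is roughly uniform on a logarithmic scale.

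The same scheme keeps the regret for additive utilities bounded away from $1$, for all $k$, if the top level of each attribute has probability bounded away from zero.

### 1.2 Techniques and Organization

Both additive bounds come from the Sparre Andersen identity for random walks. Sender's walk is formed by her decoys. Adversary's walk is formed by the attributes that he makes relevant. The exponential bound rests on a conflict: a posterior must be concentrated to avoid states that Receiver vetoes, and spread out to cover states that he values highly.

Section 2 describes the model. Section 3 states the results with proof ideas, and Section 4 lists open questions. The appendices contain the full proofs.

### 1.3 Additional Related Work

Unknown Receiver preferences have also been studied through online learning [3], maxmin objectives [12], and small perturbations [8].

The work closest to our additive setting is that of Jia, Wang and Xu [10]. Their designer knows the summands of an additive payoff, may be ignorant of Receiver's cutoff, and must signal about each independent summand separately. They obtain guarantees that do not depend on the number of summands. Our Sender may use any scheme but does not know the summands. Our positive result for complements extends their coordinatewise pooling argument from additive to supermodular utilities.

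Dughmi and Xu [4] place the true state among samples from the prior in order to compute a scheme for known utilities. We use the list itself as the signal. Our random vetoes are a version of Talagrand's random monotone formulas [14].

## 2 Our Setting

**States and schemes.** We follow [1]. The state space is $\Omega=[n_1]\times\dots\times[n_k]$, and the prior $\mu$ is a product distribution. A signaling scheme $\pi$ induces a random posterior $p$ with mean $\mu$. Receiver gets $v(\omega)$ from adopting and $0$ from rejecting. He adopts if and only if $\mathbb E_p v\ge0$. Let $u(\pi,v)$ be the adoption probability, and let $u^*(v)=\max_\pi u(\pi,v)$.

**Classes of utilities.** Let MD be the class of all $v$ that are nondecreasing in each coordinate. We consider three subclasses:

- ADD contains the functions $\sum_j f_j(\omega_j)$ with each $f_j$ nondecreasing.
- SUB contains the $v\in\mathrm{MD}$ with $v(\omega\vee\omega')+v(\omega\wedge\omega')\le v(\omega)+v(\omega')$ for all $\omega,\omega'$.
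- SUP contains the $v\in\mathrm{MD}$ that satisfy the reverse inequality.

**Definition 2.1.** For a class $\mathcal C$, let
$$\mathrm{Reg}_{\mathcal C}(\mu)=\inf_\pi\sup_{v\in\mathcal C}\{u^*(v)-u(\pi,v)\}.$$
Let $\mathrm{Reg}_{\mathcal C}(k)$ be the supremum of this quantity over all $n_1,\dots,n_k$ and all product priors.

**Real-valued states.** We generate $\omega$ from a uniform $x\in[0,1]^k$, with $\omega_j$ a nondecreasing step function of $x_j$. Sender can sample $x$ given $\omega$, so she may condition her signal on $x$. As a function of $x$, the utility takes finitely many values and stays in its class.

We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $H_n=\sum_{i\le n}1/i$.

**The benchmark.** Merging all signals that lead to adoption shows that $u^*(v)$ is the maximum of $\mathbb E\varphi$ over functions $0\le\varphi\le1$ with $\mathbb E[\varphi v]\ge0$. Any such function satisfies $\mathbb E\varphi\le\mathbb E[\varphi(1+v/a)]$ for $a>0$. Hence
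$$u^*(v)\le \mathbb E(1+v/a)_+\qquad\text{for every }a>0.\tag{1}$$

**Observation 2.2.** Fix $\mu$ and $\mathcal C$.

1. If $u(\pi,v)\ge q$ for all $v\in\mathcal C$ with $u^*(v)\ge1-\varepsilon$, then $\pi$ has regret at most $1-\min\{\varepsilon,q\}$.
2. If a random $v\in\mathcal C$ satisfies $\mathbb E u^*(v)\ge1-\varepsilon$, and $\mathbb E u(\pi,v)\le q$ for every $\pi$, then $1-\mathrm{Reg}_{\mathcal C}(\mu)\le\varepsilon+q$.

We use standard moment and concentration inequalities [2]. We also use Harris's inequality [9]: two nondecreasing functions of independent random variables have nonnegative covariance.

## 3 Regret Minimization

### 3.1 Additive Utilities

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all sufficiently large $k$,*
$$\frac{\ln\ln k-C\ln\ln\ln k}{\ln k}\;\le\;1-\mathrm{Reg}_{\mathrm{ADD}}(k)\;\le\;\frac{\ln\ln k+C}{\ln k}.$$

Sender attains the left bound with the following scheme.

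**Definition 3.2.** For a large parameter $K$, set $y=1/\lceil\ln\ln K\rceil$, $z=1/K$ and $L=\lceil K\ln^2K\rceil$. The *decoy scheme* has three stages.

1. Pool the top of every attribute, replacing $x_j$ by $\tilde x_j=\min\{x_j,1-z\}$.
2. Announce the set $W=\{j:x_j\le y\}$ of *weak* attributes and their values.
3. With probability $y$, stop. Otherwise draw $N\in[L]$ with probability $1/(NH_L)$, and announce $N$ vectors in uniformly random order. One is the true vector $(\tilde x_j)_{j\notin W}$. The others are independent draws from its conditional distribution given stage 2.

**Proposition 3.3.** *There are absolute constants $C,K_0$ such that the following holds for $K\ge K_0$. Suppose that $k\le K$, or that the top level of every attribute has prior probability at least $1/K$. Then the regret of the decoy scheme against* ADD *is at most*
$$1-\frac{\ln\ln K-C\ln\ln\ln K}{\ln K}.$$

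Both sides of Theorem 3.1 use the next lemma, which is a consequence of classical fluctuation theory.

**Lemma 3.4.** *Let $Y,Y_1,Y_2,\dots$ be bounded i.i.d. random variables with mean $-d<0$. Then*
$$\ln\frac{\mathbb E Y_-}{d}\;\le\;\sum_{N\ge1}\frac{\Pr[Y_1+\dots+Y_N\ge0]}{N}\;\le\;\ln\frac{\|Y_-\|_\infty}{d}.$$

*Proof.* Let $I=\max_{N\ge1}(Y_1+\dots+Y_N)$. The maximum is attained almost surely, and it is integrable by Hoeffding's inequality. The Sparre Andersen identity [6, Section XII.7] states that the middle sum equals $-\ln\Pr[I<0]$.

We have $I=Y_1+I'_+$, where $I'$ is a copy of $I$ independent of $Y_1$. Taking expectations gives $\mathbb E I_-=d$. Moreover,
$$(Y_1)_-\mathbf 1[I'<0]\;\le\; I_-\;\le\;\|Y_-\|_\infty\mathbf 1[I<0].$$
Hence $d/\|Y_-\|_\infty\le\Pr[I<0]\le d/\mathbb EY_-$. ∎

*Proof idea of Theorem 3.1.* Suppose that $u^*(v)\ge1-\varepsilon$. One possibility is that disclosing the weak attributes already persuades Receiver with constant probability. Otherwise we show that his expected utility after this disclosure is typically at least about $-\varepsilon$ times its remaining mean absolute deviation. On seeing the list, he evaluates an average of $N$ i.i.d. terms. The left bound of Lemma 3.4 then gives adoption probability about $\ln(1/\varepsilon)/\ln k$.

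Conversely, let each attribute be a rare feature. Adversary makes Receiver care about $N$ random features, choosing $N$ with probability proportional to $1/N$. At a fixed posterior, Receiver again evaluates an average of $N$ i.i.d. terms. The right bound of Lemma 3.4 gives the same adoption probability. Balancing it against $\varepsilon$ yields the theorem. The full proof is in Appendix A. ∎

### 3.2 General Monotone Utilities

**Theorem 3.5.** *For every $k$,*
$$1-\mathrm{Reg}_{\mathrm{MD}}(k)\ge \frac{e^{-k/e}}{3k}.$$
*For the uniform prior $\mu$ on $\{0,1\}^k$, we have $1-\mathrm{Reg}_{\mathrm{MD}}(\mu)=O(e^{-k/10^5})$.*

Since $e^{1/e}<1.45$, the first bound improves on $2^{-k}$ for large $k$. The second contrasts with Proposition 3.3: under the same uniform prior, the regret for additive utilities stays bounded away from $1$.

*Proof idea of Theorem 3.5.* Sender announces whether $\prod_jx_j\ge e^{-k/e}$. The high signal stochastically dominates every posterior that an informed Sender could induce with probability sufficiently close to $1$.

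Adversary gives Receiver a large reward when all attributes in a random set are high. He also adds random vetoes of exponentially small total mass. To avoid the vetoes, the relevant part of a posterior's support must lie near a small number of centers. For almost every choice of the rewarded set, states near these centers carry almost none of the reward. See Appendix B. ∎

### 3.3 Substitutes and Complements

**Theorem 3.6.** *As $k\to\infty$,*
$$\frac1{2k}\le1-\mathrm{Reg}_{\mathrm{SUP}}(k)\le O(k^{-1/5}\ln k),\qquad \frac1{72k^2}\le1-\mathrm{Reg}_{\mathrm{SUB}}(k)\le O(k^{-1/5}).$$
*The lower bounds hold for every $k$.*

*Proof idea of Theorem 3.6.* The two classes call for opposite policies. Against complements, Sender reveals only whether some attribute is very weak. Against substitutes, she reveals everything except the very top of each attribute. The hard instances reuse the constructions for Theorems 3.1 and 3.5, respectively. See Appendix C. ∎

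## 4 Conclusions and Future Work

Independence of the attributes does not keep the regret away from $1$ as their number grows. Under the worst product prior, the margin decays logarithmically for additive utilities, polynomially for substitutes or for complements, and exponentially in general.

We have not determined the polynomial exponents or the exponential rate, and we made no attempt to optimize the constant $10^{-5}$. It would also be interesting to know whether the additive rate can be attained without decoys, by pooling the top of every attribute above a common random threshold.

## A Proof of Theorem 3.1

### A.1 Adversary's Strategy

**Lemma A.1.** *Let $\mathcal C$ be* ADD *or* SUP. *Let $F$ be a random nonnegative function in $\mathcal C$ with finitely many realizations, each satisfying $\mathbb E_\mu F=1$ and $\mu(F>0)\le\delta<1/2$. Let $\bar F(\omega)$ be the mean of $F(\omega)$ over the realizations. Then, for $0<\varepsilon\le1/2$,*
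$$1-\mathrm{Reg}_{\mathcal C}(\mu)\le\varepsilon+\frac{4\,\mathrm{Var}_\mu(\bar F)}{\varepsilon^2}+\frac{\ln(2/\varepsilon)}{\ln(1/(2\delta))}.$$

*Proof.* Let $n=\lfloor1/(2\delta)\rfloor$ and $c=1/(1-\varepsilon)$. Adversary draws $N\in[n]$ with probability $1/(NH_n)$. He then draws independent copies $F_1,\dots,F_N$ and sets
$$v=\frac1N\sum_{i\le N}F_i-c\in\mathcal C.$$
The sum is supported on a set of mass at most $1/2$. Choose $\varphi$ equal to $1$ on this set, with $\mathbb E\varphi=1-\varepsilon$. Then $\mathbb E[\varphi v]=0$, so $u^*(v)\ge1-\varepsilon$.

Fix a scheme. The random variable $\mathbb E_p\bar F$ has mean $1$ and variance at most $\mathrm{Var}_\mu(\bar F)$. It therefore exceeds $1+\varepsilon/2$ with probability at most $4\mathrm{Var}_\mu(\bar F)/\varepsilon^2$.

At any other posterior $p$, the variables $Y_i=\mathbb E_pF_i-c$ are i.i.d. and at least $-c$. Their mean is $-d$, where
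$$d/c\ge1-(1-\varepsilon)(1+\varepsilon/2)\ge\varepsilon/2.$$
By Lemma 3.4, Receiver adopts at $p$ with probability at most $\ln(2/\varepsilon)/H_n$. Since $H_n\ge\ln(1/(2\delta))$, Observation 2.2 completes the proof. ∎

For the right inequality of Theorem 3.1, take binary attributes that equal $1$ with probability $\delta=\ln^3k/k$. Let $F(\omega)=\omega_J/\delta$, with $J$ uniform in $[k]$. Then $\mathrm{Var}_\mu(\bar F)\le1/(k\delta)=\ln^{-3}k$. With $\varepsilon=1/\ln k$, the lemma gives
$$1-\mathrm{Reg}_{\mathrm{ADD}}(k)\le\frac5{\ln k}+\frac{\ln\ln k+\ln2}{\ln k-3\ln\ln k-\ln2}=\frac{\ln\ln k+O(1)}{\ln k}.$$

### A.2 Sender's Strategy

The left inequality of Theorem 3.1 is Proposition 3.3 with $K=k$. We first prove a moment estimate of a classical kind (compare [7]).

**Lemma A.2.** *Let $Z=\sum_jZ_j$ be a finite sum of independent bounded variables of mean zero. Let $t>0$ satisfy $t\ge8\,\mathbb E|Z|$.*

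*(a) If $Z_j\ge-t$ for all $j$, then $\mathbb Ee^{-Z/t}\le e$.*

*(b) If $|Z_j|\le B$ for all $j$, then $\mathbb EZ^2\le t\max\{t,B\}$.*

*Proof.* Let $\psi(s)=\min\{s^2,|s|\}$. We first show that $\sum_j\mathbb E\psi(Z_j/t)\le1$.

Put $Q=(\sum_iZ_i^2)^{1/2}$ and $Q_j=(\sum_{i\ne j}Z_i^2)^{1/2}$. Khintchine's inequality [13] states that $\|a\|_2\le\sqrt2\,\mathbb E|\sum_j\pm a_j|$ for independent uniform signs. Together with symmetrization, it gives
$$\mathbb EQ\le2\sqrt2\,\mathbb E|Z|\le t/(2\sqrt2).$$
In particular, $\Pr[Q_j\le t]\ge1/2$. On this event $Q\le\sqrt2\max\{t,|Z_j|\}$, and so, reading $0/0$ as $0$,
$$\psi(Z_j/t)=\frac{Z_j^2}{t\max\{t,|Z_j|\}}\le\frac{\sqrt2\,Z_j^2}{tQ}.$$
Since $Q_j$ is independent of $Z_j$, summing gives $\frac12\sum_j\mathbb E\psi(Z_j/t)\le\sqrt2\,\mathbb EQ/t\le\frac12$.

Part (a) follows from $e^{-s}\le1-s+\psi(s)$ for $s\ge-1$. Part (b) follows from $Z_j^2\le t\max\{t,B\}\,\psi(Z_j/t)$. ∎

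*Proof of Proposition 3.3.* Set
$$\varepsilon=\frac{\ln\ln K}{\ln K},\qquad \kappa=\frac{32\,\varepsilon\,(4+\ln(1/\varepsilon))}{y}.$$
Then $1/\ln K\le\kappa=O((\ln\ln K)^3/\ln K)$. Take $K$ large enough that $K\ge 8$, $y\le1/4$, $\varepsilon<1/4$ and $64\kappa\le y$. Fix $v=\sum_jf_j(x_j)$ with $u^*(v)\ge1-\varepsilon$. By Observation 2.2, it suffices to bound the adoption probability from below.

**The weak attributes.** Define
$$M_j=\mathbb E[f_j(x_j)\mid x_j>y],\qquad D_j=(M_j-f_j(x_j))\,\mathbf 1[x_j\le y]\ge0.$$
Receiver's expected utility after stage 2 is $S=\sum_j(M_j-D_j)$.

Let $b\ge0$ be the least number with $\sum_j\Pr[D_j>b]\le y/2$. The event $\mathcal E=\{D_j\le b\text{ for all }j\}$ has probability at least $1-y/2$. Also,
$$f_j\ge M_j-b\quad\text{on }(y,1],\tag{2}$$
since otherwise monotonicity would give $\Pr[D_j>b]=y$. Define
$$X_j=\min\{D_j,b\}-\mathbb E\min\{D_j,b\},\qquad X=\sum_jX_j,\qquad\sigma=\mathbb E|X|,$$
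and let $m=\sum_j(M_j-\mathbb E\min\{D_j,b\})$. On $\mathcal E$ we have $S=m-X$.

**The other attributes.** For a function $f$ on $[0,1]$, let $\tilde f$ be obtained by replacing $f$ on $[1-z,1]$ with its average there. Let $\xi_1,\dots,\xi_k$ be independent, with $\xi_j$ distributed as $\tilde f_j(x_j)-M_j$ given $x_j>y$. Each $\xi_j$ has mean zero, and $\xi_j\ge-b$ by (2). Put
$$\rho(A)=\mathbb E\Big|\sum_{j\in A}\xi_j\Big|,\qquad\rho=\rho([k]).$$
By Jensen's inequality, $\rho(A)$ is nondecreasing in $A$.

**Step 1: $b\le8\sigma/y$.** Assume $b>0$. By minimality, $\sum_j\Pr[D_j\ge b]\ge y/2$. Let $(X'_j)$ be an independent copy of $(X_j)$. Since $\Pr[D_j=0]\ge1/2$,
$$\Pr[|X_j-X_j'|=b]\ge\Pr[D_j\ge b].$$
The differences are independent and symmetric. Conditioning on their absolute values and applying Jensen's inequality gives
$$2\sigma\ge\mathbb E\Big|\sum_j(X_j-X'_j)\Big|\ge\mathbb E\max_j|X_j-X'_j|\ge b(1-e^{-y/2})\ge by/4.$$

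**Step 2: $m\ge-\kappa(\sigma+\rho)$.** Let $g_j=\max\{f_j,M_j-b\}$, and put $g=\sum_jg_j(x_j)$ and $\tilde g=\sum_j\tilde g_j(x_j)$. Then $g\ge v$. By (2), both sums have mean $m$, and
$$\tilde g-m=-X+\sum_{j\notin W}(\tilde f_j(x_j)-M_j).$$
Hence $\mathbb E|\tilde g-m|\le\sigma+\rho$.

Fix $t>8(\sigma+\rho)/y$, so that $t>b$ by Step 1. Since $\mathbb Eg_j\le M_j$, both $g_j-\mathbb Eg_j$ and $\tilde g_j-\mathbb Eg_j$ are at least $-b$. Lemma A.2(a) gives $\mathbb Ee^{-(\tilde g-m)/t}\le e$.

If every top level has probability at least $z$, then $g=\tilde g$ almost surely. Otherwise $kz\le1$. The functions $g_j$ and $\tilde g_j$ differ only on a set of measure $z$, so
$$\mathbb Ee^{-(g_j-\mathbb Eg_j)/t}\le\mathbb Ee^{-(\tilde g_j-\mathbb Eg_j)/t}+ez\le(1+ez)\,\mathbb Ee^{-(\tilde g_j-\mathbb Eg_j)/t}.$$
The second inequality holds because the last expectation is at least $1$. In both cases, $\mathbb Ee^{-(g-m)/t}\le e^{1+e}\le e^4$.

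Let $a=2t(4+\ln(1/\varepsilon))$. From $s_-\le te^{-s/t}$ we get $\mathbb E(a/2+g-m)_-\le\varepsilon t$. By (1),
$$(1-\varepsilon)a\le\mathbb E(a+g)_+\le(a/2+m)_++\mathbb E(a/2+g-m)_+\le(a/2+m)_++a/2+\varepsilon t.$$
Thus $(a/2+m)_+\ge a/2-2\varepsilon a>0$, and so $m\ge-2\varepsilon a$. Letting $t$ decrease to $8(\sigma+\rho)/y$ proves the step.

**Step 3: if $\sigma\ge8\kappa\rho$, disclosing the weak attributes suffices.** Step 2 gives $m\ge-\sigma/4$. Hence $S\ge0$ on $\mathcal E\cap\{X\le-\sigma/4\}$. We claim that
$$\Pr[X\le-\sigma/4]\ge1/(1024e).$$
This is clear if $\sigma=0$. Otherwise, $\Pr[D_j=0]\ge1/2$ implies
$$\mathbb E\min\{D_j,b\}\le2\,\mathbb E(X_j)_-=\mathbb E|X_j|\le\sigma,$$
so $X_j\ge-\sigma$. Apply Lemma A.2(a) with $t=8\sigma$. Since $s_-^2\le t^2e^{-s/t}$, we get $\mathbb EX_-^2\le64e\sigma^2$. Also $\mathbb EX_-=\sigma/2$, so the claim follows from the Paley–Zygmund inequality.

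Both $\mathcal E$ and $\{X\le-\sigma/4\}$ are decreasing events in the independent variables $D_j$. By Harris's inequality, $\Pr[S\ge0]\ge1/(2048e)>10^{-4}$. Sender stops after stage 2 with probability $y$. The adoption probability is therefore at least $10^{-4}y$, which exceeds $\varepsilon$ for large $K$.

**Step 4: if $\sigma<8\kappa\rho$, the decoys suffice.** Now $\rho>0$. Steps 1 and 2 give $b\le\rho$ and $m\ge-2\kappa\rho$.

We first show that
$$\Pr[\rho(W^c)<\rho/2]\le y.\tag{3}$$
Color the attributes independently and uniformly with $1/y$ colors. Let $A_i$ be the set of attributes whose color is not $i$. Each $A_i$ is distributed as $W^c$. For $i\ne i'$ we have $A_i^c\subseteq A_{i'}$, so $\rho\le\rho(A_i)+\rho(A_{i'})$. Thus at most one color satisfies $\rho(A_i)<\rho/2$, which proves (3).

By Markov's inequality, $\Pr[X>8\kappa\rho/y]\le y$. Therefore, with probability at least $1-3y$, the announcement in stage 2 satisfies
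$$S\ge-d\quad\text{and}\quad\rho(W^c)\ge\rho/2,\qquad\text{where }d=10\kappa\rho/y.$$
Fix such an announcement.

Given $N$, the entries of the list are i.i.d., and the position of the true entry is uniform and independent of the list. Receiver's expected utility is thus an average of $N$ independent copies of $S+\sum_{j\notin W}\xi_j$. This variable is at least
$$Y=\sum_{j\notin W}\xi_j-d,$$
which has mean $-d$ and satisfies $\mathbb EY_-\ge\rho(W^c)/2\ge\rho/4$.

Each $\xi_j$ takes its largest value with probability at least $z$, and $\mathbb E|\xi_j|\le\rho$. Hence $-\rho\le\xi_j\le K\rho$. Lemma A.2(b) with $t=8\rho$ gives $\mathrm{Var}(Y)\le8K\rho^2$. By Chebyshev's inequality,
$$\sum_{N>L}\frac{\Pr[Y_1+\dots+Y_N\ge0]}N\le\frac{\mathrm{Var}(Y)}{Ld^2}\le\frac{8K}{100L\kappa^2}\le1.$$
Lemma 3.4 now yields
$$\sum_{N\le L}\frac{\Pr[Y_1+\dots+Y_N\ge0]}N\ge\ln\frac{y}{40\kappa}-1=\ln\ln K-O(\ln\ln\ln K).$$
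The adoption probability is at least $(1-y)(1-3y)/H_L$ times this bound. Since $H_L=\ln K+O(\ln\ln K)$ and $y\ln\ln K\le1$, the proposition follows. ∎

## B Proof of Theorem 3.5

### B.1 Sender's Strategy

Let $\gamma=e^{-k/e}$ and $\varepsilon=\gamma/(3k)$. Sender announces whether $x$ belongs to $U=\{x:\prod_jx_j\ge\gamma\}$.

The variable $\Gamma=-\sum_j\ln x_j$ has the Gamma distribution with shape $k$. So $\Pr[U]$ is the probability that a Poisson variable of mean $k/e$ is at least $k$. Markov's inequality and the bound $k!\le e\sqrt k\,(k/e)^k$ give
$$\varepsilon\le\frac{\gamma}{e\sqrt k}\le\Pr[U]\le\frac1e.$$
It remains to prove that $\mathbb E[v\mid U]\ge0$ whenever $u^*(v)\ge1-\varepsilon$. We make two comparisons in the coordinatewise stochastic order.

First, let $x'_j=x_j^{k/(k+1)}$, and let $\Gamma'=k\Gamma/(k+1)$ be the corresponding sum. A change of variables in the Gamma density gives
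$$\Pr[\Gamma'\le t]\le\min\{1,(1+1/k)^k\Pr[\Gamma\le t]\}\le\Pr[\Gamma\le t\mid U].$$
The direction $(-\ln x_j/\Gamma)_j$ is independent of $\Gamma$, and it is the same for $x$ and $x'$. Hence the law of $x$ given $U$ dominates the law of $x'$.

Second, $\Pr[x'_j\le t]=t^{1+1/k}\le(1-1/k)t+t^2/k$. So $x'$ dominates the vector obtained from $x$ by independently replacing each $x_j$, with probability $1/k$, by $\max\{x_j,\hat x_j\}$. Here $\hat x$ is an independent copy of $x$. Some coordinate is replaced with probability at least $1/2$. Keeping only one of the replacements, chosen uniformly, shows that every upward-closed measurable set $G$ satisfies
$$\Pr[G\mid U]\ge\Pr[G]+\frac1{2k}\sum_j\Pr[x\notin G,\ (x_{-j},\hat x_j)\in G]\ge\Pr[G]\Big(1+\frac{1-\Pr[G]}{2k}\Big).$$
The last step is the Efron–Stein inequality, which bounds the sum from below by $\mathrm{Var}(\mathbf 1_G)$.

If $G$ misses a point $w\in U$, then it misses the box below $w$, whose volume is at least $\gamma$. In that case $\Pr[G\mid U]\ge\Pr[G](1+\gamma/(2k))\ge\Pr[G]/(1-\varepsilon)$. Otherwise $\Pr[G\mid U]=1$.

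The posterior on $U$ therefore dominates every distribution with density at most $1/(1-\varepsilon)$. If $u^*(v)\ge1-\varepsilon$, one such distribution has nonnegative expected utility. Since $v$ is monotone, $\mathbb E[v\mid U]\ge0$. ∎

### B.2 Adversary's Strategy

Identify $\omega\in\{0,1\}^k$ with its set of high attributes. Fix reals $\ell\le h$ and $s>0$, and integers $M\ge1$ and $R\ge2$. Fix also a family of *typical* states, each of size at most $h$.

Call a posterior $p$ *clustered* if there are fewer than $R$ typical states, called *centers*, such that every typical $\omega\in\mathrm{supp}(p)$ has a center $c$ with
$$|\omega\cup c|<h+(\ln R)/s.\tag{4}$$

**Lemma B.1.** *Let $\mu$ be a product prior on $\{0,1\}^k$, and let $\mathcal C$ be* MD *or* SUB. *Let $F$ be a random function in $\mathcal C$ with $\mathbb E_\mu F=1$ for every realization. Then*
$$1-\mathrm{Reg}_{\mathcal C}(\mu)\le\mu(|\omega|<\ell)+Me^{-s\ell}+\exp\!\big(-\tfrac12MRe^{-sh}\big)+\sup_\pi\mathbb E_{p\sim\pi}\Big[\mathbf 1[p\text{ clustered}]\Pr_F[\mathbb E_pF\ge1]\Big].$$

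*Proof.* Draw sets $T_1,\dots,T_M$ independently of one another and of $F$. Each contains every attribute independently with probability $1-e^{-s}$. Thus $T_i$ is disjoint from $\omega$ with probability $e^{-s|\omega|}$.

Let $V(\omega)$ count the sets disjoint from $\omega$, and call $\omega$ *vetoed* if $V(\omega)>0$. The function $-V$ is monotone and submodular. Hence $v=F-1-\Lambda V$ lies in $\mathcal C$ for every $\Lambda>0$.

Harris's inequality gives $\mathbb E_\mu[(F-1)\mathbf 1[V=0]]\ge0$, so $u^*(v)\ge\mu(V=0)$. By a union bound,
$$\mathbb E[1-u^*(v)]\le\mu(|\omega|<\ell)+Me^{-s\ell}.$$

Fix a scheme and let $\Lambda\to\infty$. The indicator of adoption at $p$ converges to the indicator that $\mathbb E_pF\ge1$ and no state in $\mathrm{supp}(p)$ is vetoed. By dominated convergence, it remains to bound the probability that an unclustered posterior avoids the vetoes.

Take a maximal family of typical states in $\mathrm{supp}(p)$ whose pairwise unions have size at least $h+(\ln R)/s$. If it had fewer than $R$ members, they would serve as centers. So we can choose $R$ members. By Bonferroni's inequality, a given $T_i$ is disjoint from at least one of them with probability at least
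$$Re^{-sh}-\binom R2\frac{e^{-sh}}R\ge\frac12Re^{-sh}.$$
The $M$ sets are independent, which gives the third term. ∎

Now let $\mu$ be uniform. Call $\omega$ typical if $0.59k\le|\omega|\le0.61k$. For large $k$, take
$$\ell=0.49k,\quad h=0.61k,\quad s=10^{-3},\quad M=\lceil e^{0.48sk}\rceil,\quad R=\lfloor e^{0.14sk}\rfloor.$$
Let $\eta=e^{-k/5000}$. By Hoeffding's inequality, a binomial variable with at most $k$ trials deviates from its mean by $0.01k$ in a given direction with probability at most $\eta$. The first three terms of Lemma B.1 are therefore at most
$$\eta+2e^{-0.01sk}+\exp(-e^{0.01sk}/4)=O(e^{-k/10^5}).$$

Let $S$ contain each attribute independently with probability $1/5$, and let $F(\omega)=2^{|S|}\mathbf 1[S\subseteq\omega]$. This function is monotone and has mean $1$ under $\mu$. Its mean over $S$ is
$$\bar F(\omega)=(6/5)^{|\omega|}(4/5)^{k-|\omega|}.$$
We use two facts. The measure $\nu=\bar F\mu$ makes each attribute high independently with probability $3/5$, so $\nu(\text{atypical})\le2\eta$. For fixed $\omega$, reweighting the law of $S$ by $F(\omega)/\bar F(\omega)$ makes $S$ a subset of $\omega$ that contains each element independently with probability $1/3$.

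Fix a clustered $p$ and its centers. Call $S$ *aligned* if $|S\setminus c|\le0.065k$ for some center $c$. For each center, $|S\setminus c|$ has mean at least $0.39k/5=0.078k$. Hence $\Pr[S\text{ aligned}]\le R\eta$.

Let $\omega\in\mathrm{supp}(p)$ be typical. By (4), some center has $|\omega\cup c|<0.75k$, so $|\omega\setminus c|<0.16k$. Under the reweighted law, $|S\setminus c|$ has mean below $0.054k$. Therefore
$$\mathbb E_S\big[F(\omega)\mathbf 1[S\text{ not aligned}]\big]\le\eta\bar F(\omega).$$
Markov's inequality gives
$$\Pr_S[\mathbb E_pF\ge1]\le R\eta+\mathbb E_p\big[\bar F\cdot(\eta+\mathbf 1[\text{atypical}])\big].$$
The right side is nonnegative and affine in $p$, and posteriors average to $\mu$. So the last term of Lemma B.1 is at most $R\eta+3\eta=O(e^{-6k/10^5})$. ∎

## C Proof of Theorem 3.6

**Sender against complements.** Let $\varepsilon=1/(2k)$. Sender announces whether $x\in Q=(\varepsilon,1]^k$, which happens with probability at least $1/2$. We show that $u^*(v)\ge1-\varepsilon$ implies $\mathbb E[v\mid Q]\ge0$.

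By scaling, there is a function $0\le\varphi\le1$ with $\mathbb E\varphi=1-\varepsilon$ and $\mathbb E[\varphi v]\ge0$. Let $w=(\varepsilon,\dots,\varepsilon)$. By monotonicity,
$$0\le\mathbb E[\varphi v]\le\mathbb E[v(x\vee w)-v(w)]+(1-\varepsilon)v(w).\tag{5}$$

We bound the first term by the sampling argument of [5]. Generate $x\vee w$ by drawing $x'$ uniformly in $Q$ and raising each coordinate of $w$ to $x'_j$ independently with probability $1-\varepsilon$. Process the coordinates in order. By supermodularity, each raise gains at most what it would gain if all earlier coordinates had been raised. The latter gains telescope, so
$$\mathbb E[v(x\vee w)-v(w)]\le(1-\varepsilon)\big(\mathbb E[v\mid Q]-v(w)\big).$$
Substituting in (5) gives $\mathbb E[v\mid Q]\ge0$. By Observation 2.2, the margin is at least $1/(2k)$.

**Adversary with complements.** Take the uniform prior on $\{0,1\}^k$. Form $r=\lfloor k^{1/5}\rfloor$ disjoint blocks of $n=\lfloor k/r\rfloor$ attributes each. Choose one attribute $J_i$ uniformly from each block, independently, and let $F(\omega)=2^r\prod_i\omega_{J_i}$.

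Then $F\in\mathrm{SUP}$, $\mathbb E_\mu F=1$ and $\mu(F>0)=2^{-r}$. The function $\bar F$ is a product of $r$ independent factors of mean $1$ and variance $1/n$. Hence
$$\mathrm{Var}_\mu(\bar F)=(1+1/n)^r-1=O(k^{-3/5}).$$
Lemma A.1 with $\varepsilon=k^{-1/5}$ bounds the margin by $O(k^{-1/5}\ln k)$.

**Sender against substitutes.** Let $z=1/(8k^2)$. Sender announces $\min\{x_j,1-z\}$ for every $j$. Fix $v\in\mathrm{SUB}$, and let $q$ be the adoption probability. We prove that
$$u^*(v)\le\tfrac38+9k^2q.\tag{6}$$
Then $u^*(v)\ge1/2$ implies $q\ge1/(72k^2)$, and Observation 2.2 gives the result.

Let $Q=[0,1-z)^k$. Call a point $w$ *hopeless* if $w\in Q$ and
$$\int_{1-z}^1v(w_{-j},t)\,dt<0\quad\text{for every }j.$$
Let $q_j$ be the probability that Receiver adopts and $j$ is the only pooled attribute. The points of $Q$ that violate the $j$-th condition have measure at most $q_j/z$. Thus the points that are not hopeless have measure at most $kz+q/z$. If there are no hopeless points, (6) follows at once.

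Otherwise choose a hopeless $w$ with the largest utility, and put $a=-v(w)$. By monotonicity, $a>0$. Let $g_j(t)=v(w_{-j},\max\{t,w_j\})-v(w)\ge0$. Monotonicity and submodularity give
$$v(x)\le v(x\vee w)\le-a+\sum_jg_j(x_j).$$
Since $w$ is hopeless, $\int_{1-z}^1g_j<za$, and hence $g_j<a$ on $[0,1-z)$. States in $Q$ are revealed, so $\Pr[v>0]\le kz+q$. It follows that
$$\mathbb Ev_+\le ka(kz+q)+kza.$$
The function $(1+v/a)_+$ vanishes at hopeless points and is at most $1+v_+/a$ elsewhere. By (1),
$$u^*(v)\le(kz+q/z)+k(kz+q)+kz\le\tfrac38+9k^2q.$$

**Adversary with substitutes.** Take binary attributes that are high with probability $k^{-1/2}$. Let $F(\omega)=\sqrt k\,\omega_J$, with $J$ uniform in $[k]$. Put $g=k^{0.28}$, and apply Lemma B.1 with
$$\ell=\sqrt k-g,\quad h=\sqrt k+g,\quad s=1/g,\quad M=\lceil k^{-1/5}e^{s\ell}\rceil,\quad R=\lceil k^{1/4}\rceil.$$
Call $\omega$ typical if $\ell\le|\omega|\le h$. Chernoff's bound gives $\mu(\text{atypical})\le2\exp(-k^{0.06}/3)$. We also have $s\ell=k^{0.22}-1$ and $MRe^{-sh}\ge e^{-2}k^{1/20}$. So the first three terms of the lemma sum to $O(k^{-1/5})$.

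Fix a clustered $p$, and let $A$ be the union of its centers. Then $|A|\le Rh$. By (4), every typical $\omega\in\mathrm{supp}(p)$ satisfies $|\omega\setminus A|\le g(2+\ln R)$. Splitting according to whether $J\in A$ and applying Markov's inequality,
$$\Pr_J[\mathbb E_pF\ge1]\le\frac{|A|}k+\frac{\mathbb E_p|\omega\setminus A|}{\sqrt k}\le\frac{Rh}k+\frac{g(2+\ln R)}{\sqrt k}+\sqrt k\;p(\text{atypical}).$$
Averaging over posteriors bounds the last term of the lemma by $O(k^{-0.22}\ln k)$. Hence the margin is $O(k^{-1/5})$. ∎
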